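# AGGD: Anchored Grafting Gradient Descent and the Minimax Value of Grafting

Claude

*Autonomous unpublished manuscript*

## Abstract

A grafting gradient takes each of its $d$ partial derivatives from a separately drawn member of a pool of $b$ samples. Its known guarantees would be unchanged if all coordinates came from one member, so we ask what mixing the coordinates is worth. We answer for smooth convex objectives and arbitrary noise of bounded variance, when $M$ machines make $K$ grafting queries, in bases of their choice, in each of $R$ communication rounds. For unit problem constants and high dimension, the minimax error is

$$\frac1{\sqrt{MKR}}+\min\Big\{\frac1{R^2},\ \frac1{\sqrt{KR\min\{b,R\}}}\Big\}$$

up to logarithmic factors. Grafting therefore gains nothing on one machine. On many machines it can beat every method based on ordinary stochastic gradients by a factor $\sqrt{\min\{b,M,R\}}$, with the same number of partial derivatives. The rate is attained with a new method, anchored grafting gradient descent (AGGD), which feeds rare large gradients slowly into auxiliary variables.

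**Keywords:** grafting gradient, federated optimization, minimax complexity, heavy-tailed noise

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where a random sample $\xi$ supplies an unbiased estimate $g(x,\xi)$ of $\nabla f(x)$. Empirical risk minimization is the case where $\xi$ is a training example or a minibatch. Feng and Zhou (2024) draw a pool $\xi_1,\dots,\xi_b$, resample an index $\pi(i)$ for each coordinate, and descend along the *grafting gradient*. Under uniform resampling it is

$$\big(g_1(x,\xi_{\pi(1)}),\dots,g_d(x,\xi_{\pi(d)})\big)^\top .$$

They measure cost in partial derivatives, so this vector costs as much as one ordinary stochastic gradient.

Its mean and second moment depend only on the marginal law of each $\pi(i)$. Their convergence bounds therefore hold equally when $\pi(1)=\dots=\pi(d)$, that is, when nothing is grafted. This raises a question.

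> *Can grafting achieve anything that ordinary stochastic gradients cannot, and how does the gain depend on the pool size?*

We answer it in the federated setting, which Feng and Zhou suggest as a future application. Let $f$ be convex and $L$-smooth with a minimizer of norm at most $B$, and let the noise variance be at most $\sigma^2$.

### 1.1 Approaches with Ordinary Gradients

**Minibatching.** Accelerated SGD with one minibatch of size $MK$ per round has error $O(LB^2/R^2+\sigma B/\sqrt{MKR})$ (Lan, 2012; Woodworth et al., 2021).

**Local steps.** Accelerated local methods are analyzed by Yuan and Ma (2020) and, with momentum at the server, by Khaled et al. (2025).

**The minimax barrier.** Woodworth et al. (2021, Theorem 1) prove that for $M\ge2$, and in every dimension above a polynomial in $M,K,R,LB/\sigma$, each randomized algorithm has worst-case error at least

$$c\Big(\frac{LB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},LB^2\Big\}+\min\Big\{\frac{LB^2}{R^2\log^2M},\frac{\sigma B}{\sqrt{KR}}\Big\}\Big).\tag{1}$$

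Up to $\log^2M$, this is attained by minibatching or by using a single machine. It is the benchmark that we improve on.

### 1.2 Approaches with Other Oracles

**Sample reuse.** The barrier can be passed by evaluating a well-behaved sample loss at several points, as in minibatch-prox (Wang et al., 2017) and local variance reduction (Dahan et al., 2026). Novoselov et al. (2026) compare oracle models under interpolation. We use each sample at one point only and assume no regularity of individual samples.

**Coordinates and sketches.** Estimates built from Gaussian directional derivatives are classical (Nesterov and Spokoiny, 2017), and Hanzely et al. (2018) combine sketches with control variates. Permutation compressors (Szlendak et al., 2022) also assemble a vector from different sources, in order to shorten messages. Our concern is the number of rounds.

### 1.3 Our Contributions

- We propose AGGD. When $d\ge K$ and $K$ is large enough, its error is $\widetilde O(\sigma B/\sqrt{KR\min\{b,M,R\}})$ for every pool size $b$, on exactly the problem class of (1).
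- We prove a matching lower bound. Enlarging the pool helps until $b=R$ and no further.
- We introduce *anchors*, which let a Langevin-type method use noise with only two moments without a clipping bias. This is what gives the sharp dependence on $b$.

Several tools are borrowed. Inner Langevin steps around a proximal center appear in Chaudhari et al. (2017), and their analysis in Wasserstein space follows Durmus et al. (2019). Topping up gradient noise to a fixed level goes back at least to Ahn et al. (2012), and elastic coupling of variables appears in Zhang et al. (2015). We also use accelerated proximal steps (Güler, 1992), inexact oracles (Devolder et al., 2014) and perturbed iterates (Mania et al., 2017).

Section 2 fixes the model and Section 3 describes AGGD. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses limitations. The appendices contain the proofs.

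## 2. Background and Problem Setup

**Definition 1 (Problem class)** An instance consists of a convex $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and a minimizer $\|x^*\|\le B$, together with an estimator satisfying

$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad \mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2\qquad\text{for all }x.$$

The law of the noise may depend on $x$ in any measurable way. We write $f^*=f(x^*)$.

**Definition 2 (Grafting query)** A query names a point $x$, vectors $u_1,\dots,u_d$ and a map $\pi:[d]\to[b]$. The oracle draws fresh independent samples $\xi_1,\dots,\xi_b$ and returns the $d$ numbers $\langle u_i,g(x,\xi_{\pi(i)})\rangle$.

These numbers form the grafting gradient of $w\mapsto f(x+\sum_iw_iu_i)$ at $w=0$. With $\pi$ constant and the standard basis, the query returns an ordinary stochastic gradient. For $b=1$ it can return nothing more.

**Definition 3 (Minimax error)** In each of $R$ rounds, each of $M$ machines makes $K$ sequential queries. A query may depend on a shared random seed, on all answers from earlier rounds, and on that machine's earlier answers in the current round. The output $\hat x$ may depend on everything. Let $\mathcal E_b$ be the infimum over algorithms of the worst-case value of $\mathbb Ef(\hat x)-f^*$.

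A *unit Gaussian* has law $N(0,I/d)$. A vector is *almost isotropic of size $\tau$* if it is Gaussian with covariance $\frac{\tau^2}{d}(I-C)$, where $C\succeq0$ and $\operatorname{tr}C\le1$. Sums and differences of independent such vectors are almost isotropic, and their squared sizes add. Throughout,

$$\rho=\min\{b,M,K,R\},\qquad \iota=\log_2(2KR),$$

and $A\lesssim A'$ means $A\le c_1\iota^{c_2}A'$ for absolute constants $c_1,c_2$.

## 3. Anchored Grafting Gradient Descent Algorithm

AGGD uses three subroutines.

---

**Algorithm 1: Subroutines**

**Graft**$(x)$:

1. Obtain an ordinary stochastic gradient $g_0$ at $x$.
2. Draw $u_i\sim N(0,I)$ and uniform $\pi(i)\in[b]$ independently. With one query, form $t_i=\langle u_i,g(x,\xi_{\pi(i)})-g_0\rangle$.
3. Return $\hat g=g_0+\frac1d\sum_it_iu_i$ and its size $\tau=(\frac1d\sum_it_i^2)^{1/2}$.

**Light**$(x)$: Call Graft$(x)$ $\lceil\log_2K\rceil+2$ times. Return the first result with $\tau\le2\sigma$, or the last result if there is none.

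**Spread**$(S,\tau,D)$, with $s^2=(44+8\ln K)\sigma^2$:

1. If $\tau^2>Ds^2/2$, replace $\tau$ by $0$.
2. Draw unit Gaussians $Z_0,\dots,Z_D$ and let $\bar Z$ be the mean of $Z_1,\dots,Z_D$.
3. Return the *pieces* $p_i=\frac1D\big(S+\sqrt{Ds^2-\tau^2}\,Z_0\big)+s(Z_i-\bar Z)$, $i=1,\dots,D$.

---

The next lemma describes the effect of grafting that second moments do not detect.

**Lemma 4** *There is a $\sigma$-field, which we call the data of the call, given which the output $\hat g$ of Graft is almost isotropic with the returned size $\tau$ and with mean $\nabla f(x)+e$. Moreover,*

$$\mathbb Ee=0,\qquad \mathbb E\|e\|^2\le\sigma^2\Big(\frac1b+\frac5d\Big),\qquad\mathbb E\tau^2\le2\sigma^2 .$$

The uncontrolled error $e$ is thus as small as that of a minibatch of size $\min\{b,d\}$. The remaining noise is large, but it is nearly isotropic and its size is observed.

We explain informally how to use this. If $\tau$ were bounded, we could top the noise up to a constant level. Local steps would then be Langevin steps at a fixed temperature, whose cost is paid once rather than in every round. However, $\tau$ has only two moments. Large values cannot be discarded, because on the instances behind (1) rare large samples carry all the new information. Nor can we simply apply them slowly to $x$, since the resulting delay error is multiplied by $L$.

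AGGD therefore moves $x$ with a light gradient and separately forms a correction that restores unbiasedness. A correction of squared size about $2^j\sigma^2$ is spread over $2^j$ steps. When $2^j\ge\rho$, it is applied to an *anchor* $a_j$, which is tied to $x$ by a spring of stiffness about $1/(\gamma2^j)$, where $\gamma$ is the stepsize. The spring is soft enough to tolerate the delay. It is also stiff enough to transmit the mean of these rare corrections.

Formally, set

$$m=\lceil\log_2K\rceil,\quad n=\Big\lfloor\frac K{4m+10}\Big\rfloor,\quad\lambda=\frac{\ln(R+1)}{\gamma n},\quad q=1-\gamma\lambda,\quad\kappa_j=\frac1{64\gamma2^j}.$$

The *levels* are $j=0,\dots,m$, and those in $\mathcal A=\{j:2^j\ge\rho\}$ have anchors. The state is $X=(x,(a_j)_{j\in\mathcal A})$, and

$$\|X\|_\kappa^2=\sum_{j\in\mathcal A}\kappa_j\|x-a_j\|^2,\qquad\Sigma(X)=\tfrac12\|X\|_\kappa^2,\qquad F(X)=f(x)+\Sigma(X).$$

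Then $F$ is convex and has minimum $f^*$ at $X^*=(x^*,\dots,x^*)$. Let $J$ embed $\mathbb R^d$ as the block $x$. Let $J_j$ embed it as the block $a_j$ if $j\in\mathcal A$, and put $J_j=J$ otherwise.

---

**Algorithm 2: Local run from $Y$**

**Initialize:** $X^0=Y$. For each level $j$, divide the steps into consecutive windows of length $2^j$. The pieces for the first window are Spread$(0,0,2^j)$.

**for** $k=0,\dots,n-1$ **do**

1. Independently compute $(\ell^k,\tau_\ell)=\text{Light}(x^k)$, $(\ell',\tau')=\text{Light}(x^k)$ and $(\hat g,\tau)=\text{Graft}(x^k)$.
2. Set $c^k=\hat g-\ell'$ and $\tau_c^2=\tau^2+\tau'^2$. Store $c^k$ at level $j_k$, the least $j$ with $\tau_c^2\le2^j\sigma^2$, capped at $m$.
3. With $p^k=\text{Spread}(\ell^k,\tau_\ell,1)$ and $p_j^k$ the next piece of level $j$, update
$$X^{k+1}=X^k-\gamma\Big[\nabla\Sigma(X^k)+\lambda(X^k-Y)+Jp^k+\sum_{j=0}^mJ_jp_j^k+Z^k\Big].$$
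On a block that receives $i$ pieces, $Z^k$ is $s\sqrt{m+1-i}$ times a fresh unit Gaussian.
4. For each level $j$ whose window now ends, let $S$ be the sum of its stored corrections and $\tau_S^2$ the sum of their squared sizes. Use Spread$(S,\tau_S,2^j)$ for its next window and empty its store.

**Return:**
$$\bar X=\frac{\sum_{k=1}^nq^{n-k}X^k}{\sum_{k=1}^nq^{n-k}},\qquad\hat\Delta=-\gamma\sum_{k=0}^{n-1}q^{n-1-k}\big(\nabla\Sigma(X^k)+J\ell^k+J_{j_k}c^k\big).$$

---

**Algorithm 3: AGGD**

**Initialize:** $\bar X_0=V_0=0$.

**for** $r=1,\dots,R$, with $\theta_r=2/(r+1)$, **do**

1. Every machine runs Algorithm 2 from $Y_r=(1-\theta_r)\bar X_{r-1}+\theta_rV_{r-1}$.
2. Average the $M$ returned pairs to obtain $(\bar X_r,\hat\Delta_r)$, and set $V_r=V_{r-1}+\hat\Delta_r/(2\theta_r)$.

**Output:** the block $\hat x$ of $\bar X_R$ corresponding to $x$.

---

Each local step makes $4m+10$ queries, so the budget $K$ is respected.

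## 4. Convergence Results for AGGD

**Theorem 5** *Suppose that $d\ge K\ge70\iota^2$ and $\gamma\le1/(16L)$. On every instance, the output of Algorithm 3 satisfies*

$$\mathbb Ef(\hat x)-f^*\lesssim\frac{B^2}{\gamma KR^2}+R\gamma\sigma^2\Big(\frac1\rho+\gamma L\Big).$$

Acceleration accumulates the error of each round $R$ times. Theorem 5 shows that only a fraction $1/\rho+\gamma L$ of the usual noise level $\gamma\sigma^2$ is accumulated.

**Corollary 6** *Under the same conditions on $d$ and $K$, the stepsize*

$$\gamma=\min\Big\{\frac1{16L},\ \frac{B\sqrt\rho}{\sigma\sqrt{KR^3}},\ \Big(\frac{B^2}{L\sigma^2KR^3}\Big)^{1/3}\Big\}$$

*gives, with at most $dMKR$ partial derivatives in total,*

$$\mathbb Ef(\hat x)-f^*\lesssim\frac{LB^2}{KR^2}+\frac{\sigma B}{\sqrt{\rho KR}}+\frac{L^{1/3}\sigma^{2/3}B^{4/3}}{K^{2/3}R}.$$

*If $K\ge(LB/\sigma)^2$, the middle term dominates.*

For example, take $L=B=\sigma=1$, $M=b=R$ and $K=R^3$. By (1), every method using ordinary gradients has error $\widetilde\Omega(R^{-2})$. AGGD has error $\widetilde O(R^{-5/2})$, which is the statistical limit for all $M$ machines together.

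## 5. Lower Bound and Minimax Rate

**Theorem 7** *There is an absolute $c>0$ such that, in every dimension above a polynomial in $b,M,K,R,LB/\sigma$, the error $\mathcal E_b$ is at least $c$ times each of*

$$\text{(a) }\min\Big\{LB^2,\frac{\sigma B}{\sqrt{MKR}}\Big\},\quad\text{(b) }\min\Big\{\frac{LB^2}{R^2\log^2(2M)},\frac{\sigma B}{\sqrt{bKR}}\Big\},\quad\text{(c) }\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{R\sqrt K}\Big\}.$$

Part (b) follows from (1). Parts (a) and (c) hold for arbitrarily large pools. They need a separate argument, because a query may spend all $d$ measurements on a single direction.

**Corollary 8** *If $K\ge(LB/\sigma)^2$ and the dimension is as in Theorem 7, then up to factors polylogarithmic in $MKR$,*

$$\mathcal E_b\asymp\min\Big\{LB^2,\frac{\sigma B}{\sqrt{MKR}}\Big\}+\min\Big\{\frac{LB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR\min\{b,R\}}}\Big\}.$$

For $M=1$ the first term dominates, so the pool is useless. For $b=1$ we recover the rate of Woodworth et al. (2021).

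Now let $b\le\min\{M,R\}$ and $\sigma B/\sqrt{bKR}\le LB^2/R^2$. The minimax error is then $\sigma B/\sqrt{bKR}$. By (1) with $bK$ in place of $K$, no algorithm does better, up to logarithms, even when given all $b$ whole gradients of every pool. In this regime, **a grafting query with $d$ partial derivatives is worth as much as the $bd$ partial derivatives of its entire pool.**

## 6. Conclusions and Discussions

Grafting in a random basis leaves the size of the noise essentially unchanged, but makes most of it isotropic. This has no minimax value on one machine. Under intermittent communication it is worth a factor of up to $\sqrt{\min\{b,M,R\}}$.

The results have limits. AGGD uses a dense random basis, and we do not determine whether the standard basis suffices. We do not prove matching bounds for $K<(LB/\sigma)^2$ or in low dimension. All machines sample from the same distribution, and loss values are not part of the oracle. Finally, we count partial derivatives, as Feng and Zhou do. With backpropagation a pool of size $b$ still costs $b$ passes, so we make no claim about running time.

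## Appendix A. Proofs of the Results in Sections 3 and 4

Write $h$ for differential entropy, $\mathcal W$ for the 2-Wasserstein distance and $\operatorname{Var}$ for the trace of the covariance. We need two lemmas.

**Lemma 9** (Durmus et al., 2019, Lemma 5) *Let $\mu,\nu$ have finite second moments, with $h(\nu)$ finite, and let $\mu'=\mu*N(0,2tI)$. Then*

$$2t\big(h(\nu)-h(\mu')\big)\le\mathcal W^2(\mu,\nu)-\mathcal W^2(\mu',\nu).$$

**Lemma 10** *Let $S$ be almost isotropic with mean $e$ and size $\tau$, and define its overflow as $o=(S-e)\mathbf 1\{\tau^2>Ds^2/2\}$. The pieces of Spread$(S,\tau,D)$ can be written as*

$$p_i=(e+o)/D+sW_i+\psi_i,$$

*where $W_1,\dots,W_D$ are independent unit Gaussians, independent of $o$, each $\psi_i$ is linear in $W_1,\dots,W_i$, and $\sum_i\mathbb E\|\psi_i\|^2\le s^2/d$.*

**Proof** If $\tau^2>Ds^2/2$, take $W_i=Z_0/\sqrt D+Z_i-\bar Z$ and $\psi_i=0$.

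Otherwise the stacked vector $(p_i-e/D)_i$ is centered Gaussian with covariance $\frac{s^2}d(I-\mathcal C)$, where $\mathcal C=\frac{\tau^2}{s^2D^2}\mathbf 1\mathbf 1^\top\otimes C$ has trace at most $1/2$. Let $I-\mathcal C=\mathcal L\mathcal L^\top$ be the Cholesky factorization. Write the stacked vector as $s\mathcal LW$ and put $\psi=s(\mathcal L-I)W$. Since $\mathcal L$ is lower triangular, $\psi_i$ depends only on $W_1,\dots,W_i$. Finally,

$$\|\mathcal L-I\|_F^2=-\operatorname{tr}\mathcal C+2\sum_l(1-\mathcal L_{ll})\le-\ln\det(I-\mathcal C)\le\ln2 .\qquad\blacksquare$$

### A.1 Proof of Lemma 4

Let $w_i=g(x,\xi_{\pi(i)})-g_0$. Let $\hat w_i$ be its direction, arbitrary if $w_i=0$, and set $\alpha_i=\langle u_i,\hat w_i\rangle$. The data consist of the samples, $\pi$ and the independent standard normals $\alpha_i$. They determine $t_i=\alpha_i\|w_i\|$ and $\tau$.

Given the data, the $u_i$ are independent with laws $N(\alpha_i\hat w_i,I-\hat w_i\hat w_i^\top)$. Hence $\hat g$ is Gaussian with covariance $d^{-2}\sum_it_i^2(I-\hat w_i\hat w_i^\top)$, which has the required form, and

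$$e=\frac1d\sum_i\big(g(x,\xi_{\pi(i)})-\nabla f(x)\big)+\frac1d\sum_i(\alpha_i^2-1)w_i .$$

The two sums are centered and uncorrelated. The first has second moment at most $\sigma^2(1/d+1/b)$. Since $\mathbb E\|w_i\|^2\le2\sigma^2$, the second has second moment at most $4\sigma^2/d$, and $\mathbb E\tau^2\le2\sigma^2$. ∎

### A.2 Proof of Theorem 5

Put

$$\delta=\gamma\sigma^2\Big(\frac1\rho+\gamma L\Big),\quad\bar L=4L+\frac1{4\gamma\rho},\quad\bar d=(|\mathcal A|+1)d,\quad\bar s^2=(|\mathcal A|+1)(m+1)s^2 .$$

The hypotheses give $n\ge4\iota$, and therefore

$$\gamma\bar L\le\tfrac12,\qquad\gamma\lambda\le\tfrac14,\qquad\gamma\lambda\lesssim\tfrac1K,\qquad q^n\le\tfrac1{R+1},\qquad(\bar L+\lambda)\gamma^2\bar s^2\lesssim\delta.\tag{2}$$

Let $\|X\|_A^2=L\|x\|^2+\|X\|_\kappa^2$. Since $\sum_{j\in\mathcal A}\kappa_j\le1/(32\gamma\rho)$, we have $\|X\|_A^2\le\frac{\bar L}4\|X\|^2$. Steps 1–5 concern one local run from a fixed $Y$.

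**Step 1: the noise.** The choices made by Light and the level $j_k$ are functions of the data of step $k$. Given these data, $\ell^k$ and $c^k$ are therefore independent and almost isotropic. Denote their conditional means by $\nabla f(x^k)+e_\ell$ and $e_c$.

By Markov's inequality, Light passes over its first $t$ results with probability at most $2^{-t}$. Since $d\ge\rho$, Lemma 4 gives, conditionally on the past,

$$\mathbb E(e_\ell+e_c)=0,\quad\mathbb E\|e_\ell\|^2\le\frac{12\sigma^2}\rho,\quad\mathbb E\|e_c\|^2\le\frac{18\sigma^2}\rho,\quad\mathbb E\tau_c^2\le6\sigma^2,\quad\mathbb P(j_k=j)\le\frac{12}{2^j}.\tag{3}$$

Apply Lemma 10 conditionally to every call of Spread. Let $\mathcal H_k$ be generated by the data and overflows of steps before $k$, together with the vectors $W_i$ and $Z^i$ used in those steps. We claim two facts.

- The state $X^k$ is $\mathcal H_k$-measurable.
- Given $\mathcal H_k$, the centered parts of the stored corrections and the $W_i$ of the unused pieces are independent and retain their original Gaussian laws.

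Both follow by induction. The new queries depend on the past only through $x^k$, so they reveal nothing about these vectors. By Lemma 10, a piece depends only on data, on an overflow, and on those $W_i$ used up to its own step. At the end of a window, the second fact makes the stored sum conditionally almost isotropic, and Lemma 10 supplies the next independent $W_i$.

Every overflow is conditionally centered and has second moment at most $\sigma^2/K$. For a light gradient, overflow requires passing over the first $m+1$ results, which gives the bound $2^{-m-1}\cdot2\sigma^2$. For a window of level $j<m$, the ratio $u=\tau_S^2/(2^j\sigma^2)$ is a sum of $2^j$ adapted terms in $[0,1]$, each with conditional mean at most $6/2^j$. Hence $\mathbb Ee^u\le e^{6(e-1)}\le e^{11}$. Using $u\mathbf 1\{u>a\}\le e^{u-a/2}$ with $a=s^2/(2\sigma^2)$, we obtain

$$\mathbb E\|o\|^2\le2^j\sigma^2/K^2\le\sigma^2/K.$$

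Level $m$ never completes a window, since $2^m>n$.

Let $\varepsilon_\ell^k$ be $e_\ell$ plus the overflow of $\ell^k$. Let $\varepsilon_j^k$ be $e_c\mathbf 1\{j_k=j\}$, plus the overflow of level $j$ if its window ends at step $k$. Let $\bar\varepsilon_j^k$ be the average of $\varepsilon_j^i$ over the window before the one containing $k$, or zero in the first window. The update becomes

$$X^{k+1}-Y=q(X^k-Y)-\gamma\Big[\nabla F(X^k)+J\varepsilon_\ell^k+\sum_jJ_j\bar\varepsilon_j^k+\psi^k+W^k\Big].\tag{4}$$

Here $\psi^k$ collects the terms $\psi_i$. The vector $W^k\sim N(0,\bar s^2I/\bar d)$ is independent of $\mathcal H_k$ and of $(\varepsilon_\ell^k,(\varepsilon_j^k)_j)$ jointly. Write $h_j^k=\mathbb E[\varepsilon_j^k\mid\mathcal H_k]$. By (3) and Cauchy–Schwarz,

$$\mathbb E\|\varepsilon_\ell^k\|^2,\ \mathbb E\|\varepsilon_j^k\|^2\lesssim\frac{\sigma^2}\rho,\qquad\|h_j^k\|^2\le\frac{216\sigma^2}{2^j\rho},\qquad\mathbb E[\varepsilon_\ell^k\mid\mathcal H_k]=-\sum_jh_j^k.\tag{5}$$

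**Step 2: removing the delays.** Let $\varepsilon^k=J\varepsilon_\ell^k+\sum_jJ_j\varepsilon_j^k$. Define $\tilde X^0=Y$ and

$$\tilde X^{k+1}-Y=q(\tilde X^k-Y)-\gamma\big[\nabla F(X^k)+\varepsilon^k+W^k\big].\tag{6}$$

Fix $k$ and put $w_i=q^{k-1-i}\mathbf 1\{i<k\}$ for $i\ge0$. Subtracting (6) from (4),

$$X^k-\tilde X^k=\gamma\sum_jJ_j\sum_iw_i(\varepsilon_j^i-\bar\varepsilon_j^i)-\gamma\sum_iw_i\psi^i .$$

The inner sum at level $j$ equals $\sum_{i<k}\beta_i\varepsilon_j^i$, where $\beta_i$ is $w_i$ minus the average of $w$ over the next window. The sequence $w$ has total variation at most $2$, so $|\beta_i|\le1$ and $\sum_i|\beta_i|\le2^{j+2}$. Split $\varepsilon_j^i$ into $h_j^i$ and a martingale difference. By (5), each part contributes a second moment $\lesssim2^j\sigma^2/\rho$.

For the last sum, consider one level, or the light gradients. Different windows contribute martingale differences. By Lemma 10 and Cauchy–Schwarz, a window with $t$ steps before $k$ contributes a second moment at most $ts^2/d$. The total is at most $ns^2/d\le s^2$. Therefore

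$$\mathbb E\|x^k-\tilde x^k\|^2\lesssim\gamma^2\sigma^2,\qquad\mathbb E\|a_j^k-\tilde a_j^k\|^2\lesssim\gamma^2\sigma^22^j/\rho .$$

With the values of $\kappa_j$, the bound $2^m\le2K$ and (2), this yields

$$\mathbb E\|X^k-\tilde X^k\|_A^2\lesssim\delta,\qquad\lambda\,\mathbb E\|X^k-\tilde X^k\|^2\lesssim\delta.\tag{7}$$

**Step 3: the springs absorb the bias.** By (5),

$$H^k:=\mathbb E[\varepsilon^k\mid\mathcal H_k]=\sum_{j\in\mathcal A}(J_j-J)h_j^k .$$

Consequently $|\langle H^k,U\rangle|\le\chi_k\|U\|_\kappa$ for all $U$, where $\chi_k^2=\sum_{j\in\mathcal A}\|h_j^k\|^2/\kappa_j\lesssim\delta$. For any $U,U'$, smoothness and convexity give

$$F(U')-F(U)\le\langle\nabla F(X^k),U'-U\rangle+\tfrac12\|U'-X^k\|_A^2-\tfrac12\|U-X^k\|_\kappa^2,$$

and Young's inequality gives

$$0\le\langle H^k,U'-U\rangle+\chi_k^2+\tfrac12\|U'-X^k\|_\kappa^2+\tfrac12\|U-X^k\|_\kappa^2 .$$

Add these and set $G^k=\nabla F(X^k)+H^k$. The terms in $U-X^k$ cancel, and we obtain

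$$F(U')-F(U)\le\langle G^k,U'-U\rangle+\tfrac{\bar L}2\|U'-\tilde X^k\|^2+\delta_k,\tag{8}$$

where $\delta_k=\chi_k^2+2\|X^k-\tilde X^k\|_A^2$ satisfies $\mathbb E\delta_k\lesssim\delta$. The martingale difference $N^k=\varepsilon^k-H^k$ satisfies $\gamma\mathbb E\|N^k\|^2\lesssim\delta$.

**Step 4: variances.** Define deterministic points by $U^0=Y$ and $U^{k+1}-Y=q(U^k-Y)-\gamma\nabla F(U^k)$. Put $v=G^k-\nabla F(U^k)$. Apply (8) with $U=U^k$ and $U'=\tilde X^k-v/\bar L$, and use convexity at $U^k$. This gives

$$\langle v,\tilde X^k-U^k\rangle\ge\|v\|^2/(2\bar L)-\delta_k .$$

Since $\gamma\bar L\le q$,

$$\mathbb E\|\tilde X^{k+1}-U^{k+1}\|^2\le q^2\mathbb E\|\tilde X^k-U^k\|^2+2\gamma\mathbb E\delta_k+\gamma^2(\mathbb E\|N^k\|^2+\bar s^2).$$

Thus $\lambda\operatorname{Var}\tilde X^k\lesssim\gamma\sigma^2$.

The difference $\hat\Delta-(\tilde X^n-Y)$ consists of three sums with weights $\pm\gamma q^{n-1-k}$. Their terms are the $W^k$, the overflows, and the centered Gaussian parts of $\ell^k$ and $c^k$. Each is a martingale sum in its own filtration, with terms of second moment $\lesssim\sigma^2$. Hence

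$$\mathbb E\hat\Delta=\Delta:=\mathbb E\tilde X^n-Y,\qquad\lambda\operatorname{Var}\hat\Delta\lesssim\gamma\sigma^2,\qquad\lambda\operatorname{Var}\tilde X^k\lesssim\gamma\sigma^2.\tag{9}$$

**Step 5: one round.** Let $F_Y=F+\frac\lambda2\|\cdot-Y\|^2$ and $U'=\tilde X^{k+1}+\gamma W^k$. From (6) and (8), for any $U$,

$$\begin{aligned}2\gamma\big(F_Y(U')-F_Y(U)\big)&\le q\|\tilde X^k-U\|^2-\|U'-U\|^2-\big(1-\gamma(\bar L+\lambda)\big)\|U'-\tilde X^k\|^2\\&\qquad-2\gamma\langle N^k,U'-U\rangle+2\gamma\delta_k\\&\le q\|\tilde X^k-U\|^2-\|U'-U\|^2+4\gamma^2\|N^k\|^2-2\gamma\langle N^k,\tilde X^k-U\rangle+2\gamma\delta_k .\end{aligned}$$

Let $\mu_k$ be the law of $\tilde X^k$, and let $\nu$ be as in Lemma 9. Couple $U\sim\nu$ optimally with $\tilde X^k$, conditionally independently of everything else. The inner product then has mean zero.

Adding $-\gamma W^k$ to $U'$ raises $\mathbb EF_Y$ by at most $\frac12(\bar L+\lambda)\gamma^2\bar s^2$. Set $T=\gamma\bar s^2/(2\bar d)$ and $\mathcal G(\mu)=\int F_Y\,d\mu-Th(\mu)$. Lemma 9 with $t=\gamma T$ gives, for some deterministic $\delta'\lesssim\delta$,

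$$2\gamma\big(\mathcal G(\mu_{k+1})-\mathcal G(\nu)-\delta'\big)\le q\mathcal W^2(\mu_k,\nu)-\mathcal W^2(\mu_{k+1},\nu).$$

Multiply by $q^{n-1-k}$ and sum. Let $\bar\mu$ be the mixture of $\mu_1,\dots,\mu_n$ with weights proportional to $q^{n-k}$, let $\lambda'=\lambda/(1-q^n)$, and let $m_\nu$ be the mean of $\nu$. Entropy is concave, $\mu_0$ is the point mass at $Y$, and $\mathcal W$ dominates the distance between means. Therefore

$$\begin{aligned}\int F\,d\bar\mu+\tfrac\lambda2\operatorname{Var}\bar\mu-Th(\bar\mu)&\le\int F\,d\nu+\tfrac{\lambda'}2\operatorname{Var}\nu-Th(\nu)\\&\quad+\tfrac{\lambda'}2\big(\|Y-m_\nu\|^2-\|Y+\Delta-m_\nu\|^2\big)+\delta'.\end{aligned}\tag{10}$$

**Step 6: the server.** Let $h_0$ be the entropy of $\gamma W^0$, let $\Gamma_0=\frac{T\bar d}2\ln\frac1{2\gamma\lambda}$, and define

$$\Psi(\mu)=\int F\,d\mu-f^*+\tfrac\lambda2\operatorname{Var}\mu-T(h(\mu)-h_0)+\Gamma_0 .$$

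Gaussians maximize entropy at given variance, so

$$T(h(\mu)-h_0)\le\frac{T\bar d}2\ln\frac{\operatorname{Var}\mu}{2\gamma T\bar d}\le\tfrac\lambda2\operatorname{Var}\mu+\Gamma_0 .$$

Thus $\Psi(\mu)\ge\int F\,d\mu-f^*\ge0$. Let $\bar\mu_r$ be the mixture of round $r$ given $Y_r$, and put $\Psi_r=\Psi(\bar\mu_r)$ and $\Psi_0=0$. Since $\bar\mu_r$ is a convolution with the law of $\gamma W^0$, we have $h(\bar\mu_r)\ge h_0$.

Condition on the rounds before $r$ and write $\theta=\theta_r$. For $r\ge2$, let $\nu$ be the law of $(1-\theta)X+\theta X^*$ with $X\sim\bar\mu_{r-1}$. Then $\lambda'(1-\theta)\le\lambda$ by (2). Since $\theta\le2/3$,

$$h(\nu)=h(\bar\mu_{r-1})+\bar d\ln(1-\theta)\ge h(\bar\mu_{r-1})-2\theta\bar d .$$

For $r=1$, let $\nu$ be the law of $X^*+\gamma W^0$. In both cases, with $\Gamma=\Gamma_0+2T\bar d\lesssim\gamma\sigma^2$, inequality (10) gives

$$\Psi_r\le(1-\theta)\Psi_{r-1}+\theta\Gamma+\tfrac{\lambda'}2\big(\|Y_r-m_\nu\|^2-\|Y_r+\Delta-m_\nu\|^2\big)+\delta'.$$

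Write $Y_r-m_\nu=\theta(V_{r-1}-X^*)+\zeta$, where $\zeta=(1-\theta)(\bar X_{r-1}-m_{\bar\mu_{r-1}})$, and $\zeta=0$ for $r=1$. Using $-2\langle\Delta,\zeta\rangle\le\frac12\|\Delta\|^2+2\|\zeta\|^2$, the difference of squares is at most

$$2\theta^2\Big(\|V_{r-1}-X^*\|^2-\big\|V_{r-1}+\tfrac{\Delta}{2\theta}-X^*\big\|^2\Big)+2\|\zeta\|^2 .$$

The machines are conditionally independent and $M\ge\rho$. By (7) and (9), both $\lambda\mathbb E\|\zeta\|^2$ and $\lambda\mathbb E\|\hat\Delta_r-\Delta\|^2$ are $\lesssim\delta$. Since $\hat\Delta_r$ is unbiased and $\lambda'\le2\lambda$, there is $\delta''\lesssim\delta$ with

$$\mathbb E\Psi_r+\lambda'\theta^2\mathbb E\|V_r-X^*\|^2\le(1-\theta)\mathbb E\Psi_{r-1}+\lambda'\theta^2\mathbb E\|V_{r-1}-X^*\|^2+\theta\Gamma+\delta''.$$

Divide by $\theta_r^2$, use $(1-\theta_r)/\theta_r^2\le1/\theta_{r-1}^2$, and sum. As $\rho\le R$ implies $\Gamma\lesssim R\delta$,

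$$\mathbb E\Psi_R\le\frac{8\lambda\|X^*\|^2}{R^2}+2\Gamma+R\delta''\lesssim\frac{B^2}{\gamma KR^2}+R\delta .$$

Smoothness gives $f(x^k)-f^*\le2(f(\tilde x^k)-f^*)+L\|x^k-\tilde x^k\|^2$. By Jensen's inequality and (7), $\mathbb Ef(\hat x)-f^*\lesssim\mathbb E\Psi_R+\delta$. ∎

### A.3 Proof of Corollary 6

In Theorem 5, bound $1/\gamma$ by the sum of the three reciprocals. Bound $\gamma$ by the second entry in $R\gamma\sigma^2/\rho$, and by the third in $R\gamma^2L\sigma^2$. If $LB\le\sigma\sqrt K$, the first and third terms of the result are at most $\sigma B/(R\sqrt K)\le\sigma B/\sqrt{\rho KR}$. ∎

## Appendix B. Proofs of the Results in Section 5

Auxiliary symbols are local to this appendix. For (a) and (c) we use $g(x,\xi)=\nabla f(x)+\xi$ with $\xi\sim N(0,\sigma^2I/d)$. Orthonormalize the vectors assigned to each pool member. This shows that a grafting query can be simulated by at most $d$ measurements $\langle u,\nabla f(x)\rangle+N(0,\sigma^2/d)$, with unit vectors $u$ and independent errors.

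**Lemma 11** *Let $v$ be centered Gaussian with covariance at most $I/d$. An adaptive procedure makes $n_0$ exact linear measurements of $v$ and $n_1$ measurements $\langle w,v\rangle+N(0,\sigma^2/d)$ with $\|w\|\le A$. It then names a vector $u$. If $n_0/d+n_1A^2/(d\sigma^2)\le t^2/4$, then*

$$\mathbb P\big(|\langle v,u\rangle|>2t\|u\|\big)\le3e^{-dt^2/8}.$$

**Proof** The posterior remains Gaussian. Measurement $i$ adds $c_i\eta_i$ to its mean and subtracts $c_ic_i^\top$ from its covariance, where $c_i$ is predictable and $\eta_i$ is conditionally standard normal. Always $\|c_i\|^2\le1/d$, and for a noisy measurement $\|c_i\|^2\le A^2/(d\sigma^2)$. Thus $Q=\sum_ic_ic_i^\top$ satisfies $Q\preceq I/d$ and $\operatorname{tr}Q\le t^2/4$.

Let $\bar v$ be the final posterior mean. We use the method of mixtures (see Abbasi-Yadkori et al., 2011). For fixed $\theta$, $\mathbb E\exp(\langle\theta,\bar v\rangle-\theta^\top Q\theta/2)=1$. Averaging over $\theta\sim N(0,dI)$,

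$$1=\mathbb E\Big[\det(I+dQ)^{-1/2}e^{\bar v^\top(Q+I/d)^{-1}\bar v/2}\Big]\ge e^{-dt^2/8}\,\mathbb Ee^{d\|\bar v\|^2/4}.$$

Hence $\mathbb P(\|\bar v\|>t)\le e^{-dt^2/8}$. Also $\mathbb P(|\langle v-\bar v,u\rangle|>t\|u\|)\le2e^{-dt^2/2}$. ∎

The instance for (c) combines the chain of Nemirovski (1994), a wall in the spirit of Bubeck et al. (2019), and smoothing as in Guzmán and Nemirovski (2015). Let

$$N=R+1,\qquad\Lambda=5\sqrt N,\qquad\varrho=\frac1{40\sqrt N}.$$

For $z\in\mathbb R^{N+d}$ and $1\le r\le N$, define

$$W_r(z)=\max\{\langle u,z\rangle:\|u\|\le1,\ |u_k|\le\varrho/N\text{ for }k\le r\},$$

$$\phi_r(z)=\max\Big\{-8N,\ \max_{k\le r}(-z_k-2k),\ \Lambda W_r(z)-24N\Big\}.$$

Let $\Phi_r(z)=\min_y\{\phi_r(y)+\frac12\|y-z\|^2\}$, which is convex and 1-smooth. Call the coordinates after the $r$-th the *tail*, and let $\omega$ be the norm of the tail of $z$.

**Lemma 12** *We have $\nabla\Phi_r(z)=\alpha z+\sum_{k\le r}c_ke_k$, with coefficients depending only on $(z_1,\dots,z_r,\omega)$. If $|z_r|\le\varrho\omega$, then $|c_r|\le2$. If also $|z_k|\le\varrho\omega/N$ for $r<k\le N$, then $\nabla\Phi_N(z)=\nabla\Phi_r(z)$.*

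**Proof** Let $y$ be the proximal point of $\phi_r$ at $z$, and put $p=z-y=\nabla\Phi_r(z)$. The function $\phi_r$ is invariant under orthogonal maps of the tail. Hence the tail of $p$ is $\alpha$ times that of $z$, with $\alpha=0$ if $\omega=0$, and the first claim follows. Negating the tail and using nonexpansiveness of the proximal map gives $|1-\alpha|\le1$.

Since $p\in\partial\phi_r(y)$, it is a convex combination of slopes active at $y$. These are among $0$, the vectors $-e_k$ with $k\le r$, and one vector $\Lambda u$ with $u$ feasible for $W_r$. So $|p_r|\le1$ and $|\alpha|\omega\le\Lambda$, which gives $|c_r|=|p_r-\alpha z_r|\le1+\Lambda\varrho\le2$.

If $\Lambda u$ has positive weight, the tail of $u$ is a multiple of that of $z$. Under the last hypothesis, $u$ is then feasible for $W_N$. Thus $p\in\partial\phi_N(y)$ provided that $\phi_N(y)\le\phi_r(y)$. Since $W_N\le W_r$, only the pieces with $k>r$ need checking, and they satisfy

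$$-y_k-2k\le\varrho\omega-2r-2 .$$

If $\omega\le20\sqrt N$, this is at most $-\varrho\omega-1-2r\le-y_r-2r$. Otherwise $\Lambda W_r(y)-24N\ge\Lambda(\omega-\Lambda)-24N\ge\Lambda\omega/2$, which is larger. ∎

### B.1 Proof of Theorem 7

**(a)** Take $f(x)=\frac\mu2\|x-Bv/2\|^2$, with $v$ a unit Gaussian and $\mu=\min\{L,\sigma/(4B\sqrt{MKR})\}$. Apply Lemma 11 with $n_0=0$, $n_1=dMKR$, $A=\mu B/2$ and $t=1/4$. For large $d$, with probability at least $1/2$, both $0.9\le\|v\|\le2$ and $|\langle v,\hat x\rangle|\le\|\hat x\|/2$ hold. On this event the instance is admissible and the error is at least $0.07\mu B^2$.

**(b)** A grafting query can be simulated by $b$ ordinary queries. Apply (1) with $bK$ queries per round and $\max\{M,2\}$ machines.

**(c)** *The instance.* Let $\epsilon=1/(100N^2)$. Successively draw $v_k\sim N(0,\frac{1-\epsilon}d\Pi_k)$ for $k=1,\dots,N$, where $\Pi_k$ projects onto the orthogonal complement of $v_1,\dots,v_{k-1}$. Call $V=(v_1,\dots,v_N)$ *regular* if every $\|v_k\|^2$ lies in $[1-2\epsilon,1]$.

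For regular $V$, the map $\mathcal Ix=(V^\top x,(I-VV^\top)^{1/2}x)$ is a linear isometry. With a small absolute constant $c_0$, set

$$f(x)=G\beta\,\Phi_N(\mathcal Ix/\beta),\qquad\beta=\frac B{16N^{3/2}},\qquad G=\min\Big\{L\beta,\frac{c_0\sigma}{\sqrt{KN}}\Big\}.$$

This function is convex and $L$-smooth. The point $x^*=8N\beta\sum_kv_k/\|v_k\|^2$ has norm at most $B$. At $z=\mathcal Ix^*/\beta$, the first $N$ coordinates equal $8N$ and the rest have norm at most $8N/\Lambda$. Hence $\Lambda W_N(z)\le9N$ and $\phi_N(z)=-8N$. So $x^*$ is a minimizer and $f^*=-8NG\beta$.

*An idealized run.* For a query $x$ in round $r$, put $z_k=\langle v_k,x\rangle/\beta$ and $\omega^2=\|x\|^2/\beta^2-\sum_{k\le r}z_k^2$. Answer it as if the gradient were

$$G\Big(\alpha x/\beta+\sum_{k\le r}c_kv_k\Big),$$

with the coefficients of Lemma 12. If $\omega^2<0$ or $|z_r|>\varrho\omega$, use zero coefficients instead. This run is defined for every $V$, and its first $r$ rounds involve only $v_1,\dots,v_r$. Treat the output as a query in round $N$.

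Condition on $v_1,\dots,v_{r-1}$, the seed and the earlier rounds. One machine's view of round $r$ can be simulated from $K$ exact measurements $\langle v_r,x\rangle$ and $Kd$ noisy measurements of $v_r$ with $A=2G$. Lemma 11 applies with $t=\varrho/4$ once $c_0$ is small and $d\ge CKN$. For $k>r$, the variable $\langle v_k,x\rangle$ is conditionally centered Gaussian with variance at most $\|\Pi_rx\|^2/d$.

Let $d\ge C(KR+R^4\ln(2MKR))$. Chi-square concentration and a union bound show that, with probability at least $1/2$, the matrix $V$ is regular and every query $x$ of every round $r$ satisfies

$$|\langle v_r,x\rangle|\le\frac\varrho2\|\Pi_rx\|,\qquad|\langle v_k,x\rangle|\le\frac\varrho{2N}\|\Pi_rx\|\quad(k>r).$$

On this event $\beta^2\omega^2\ge\|\Pi_rx\|^2-\langle v_r,x\rangle^2\ge\|\Pi_rx\|^2/4$, so all hypotheses of Lemma 12 hold. Since $\mathcal I^\top\mathcal I=I$ and $\mathcal I^\top e_k=v_k$, the idealized gradients are the true ones. The two runs therefore coincide.

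*The error.* At the output we have $|z_N|\le\varrho\omega$. The envelope $\Phi_N$ is at least any affine piece of $\phi_N$ minus half its squared slope. If $\omega\le20\sqrt N$, the $N$-th chain piece gives $\Phi_N\ge-2N-1\ge-3N$. Otherwise the wall gives $\Phi_N\ge\Lambda\omega-24N-\Lambda^2/2>0$. Hence

$$f(\hat x)-f^*\ge5NG\beta\ge c\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{R\sqrt K}\Big\}.$$

By averaging, some regular $V$ gives this error with probability at least $1/2$. ∎

### B.2 Proof of Corollary 8

The lower bound is Theorem 7, using (b) for $b\le R$ and (c) for $b>R$. For the upper bound, returning $0$ gives error $LB^2/2$, and accelerated minibatching gives $O(LB^2/R^2+\sigma B/\sqrt{MKR})$. It remains to attain

$$\frac{\sigma B}{\sqrt{MKR}}+\frac{\sigma B}{\sqrt{KR\min\{b,R\}}}.$$

If $K\ge70\iota^2R$, then $\rho=\min\{b,M,R\}$ and Corollary 6 does so. Otherwise

$$\frac{LB^2}{R^2}\le\frac{\sigma B\sqrt K}{R^2}\le70\iota^2\frac{\sigma B}{R\sqrt K},$$

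and minibatching does so. ∎

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*, 2017.

T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 20, 2019. Numbering as in arXiv:1802.09188.

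Y. Feng and Y. Zhou. GGD: Grafting gradient descent. *JMLR*, 25:1–87, 2024.

O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2, 1992.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

F. Hanzely, K. Mishchenko, and P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27, 2017.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

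Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

R. Szlendak, A. Tyurin, and P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.

J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.

B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021. Theorem 1 as stated in arXiv:2102.01583.

H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

S. Zhang, A. Choromanska, and Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.
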